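# Rises and Dips of the Validation Error in Linear Networks Trained with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**We consider a single layer linear network with $n$ inputs and $n$ outputs that learns to remove additive noise uncorrelated with its signal. It is trained by gradient descent from zero weights, with a learning rate below the inverse of the largest eigenvalue of the input covariance, and is validated on the same signal with less noise. Baldi and Chauvin (1991) showed that the validation error can only decrease if the signal and noise covariances commute. We determine what survives in the worst case when they need not commute, taking the initial error as unit. The possible validation curves are characterized exactly, up to a change of clock and uniform approximation. A small error $\varepsilon$ can climb back to $(1+o(1))\sqrt\varepsilon/4$ and no higher. The largest possible sum of all increases is $(\log n)/2\pi+O(1)$. We also find, up to a universal constant factor, all possible lists of depths of the dips in the curve. Large total increases require extremely ill-conditioned inputs, and we give the sharp dependence on the condition number.**

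## 1 Introduction

Networks are often trained on corrupted patterns and then used on cleaner ones. It is natural to expect that long training does no harm in this situation. Baldi and Chauvin (1991) proved this for linear autoassociators: from small initial weights, the validation error decreases monotonically whenever no component is noisier in validation than in training. Their proof requires the noise components to be uncorrelated in the eigenbasis of the signal, and they ask whether their assumptions on the noise can be relaxed.

Later work has shown how validation curves can fail to be monotone. Heckel and Yilmaz (2021) superpose U-shaped curves with different time scales. Bodin and Macris (2022) compute multiple descents in a gaussian covariate model, and Olmin and Lindsten (2024) treat decoupled two layer networks. For linear denoising autoencoders, Pretorius *et al.* (2018) solve the dynamics with isotropic noise, which commutes with every signal.

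These studies do not say how much of its progress a network can lose. The best general estimate we know comes from Gupta *et al.* (2021). They show that the length of a gradient path on a quadratic with condition number $\kappa$, relative to the distance between its ends, is of order $\min(\sqrt n,\sqrt{\log\kappa})$ in the worst case. This bounds the total increase of the validation error by a quantity of the same order.

Here we allow arbitrary correlations among the noise components. Monotonicity then fails, and we prove matching upper and lower bounds on the extent of the failure. The total increase is at most logarithmic in the path length bound, and we obtain the sharp leading constant. The method is to identify validation curves with the values of a quadratic form along a fixed curve in Hilbert space. The problem then becomes one about integral operators with kernel $\varphi(\max(x,y))$, a class studied by Aleksandrov *et al.* (2002). The logarithm has the same origin as in the triangular truncation of matrices (Kwapień and Pełczyński 1970; Angelos *et al.* 1992).

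Section 2 sets up the equations. Section 3 states the main result and discusses it, and Section 4 lists some open questions. The proofs are in the Appendix.

## 2 Formal Setting

**2.1 Uncorrelated Noise Components.** The network multiplies a noisy pattern by a matrix $W$, and its target is the clean pattern. The centered signal has covariance $C\neq0$ in both the training and the validation sample. The centered noise is uncorrelated with the signal, and has covariance $N$ in training and $N'$ in validation. Any positive semidefinite $C,N,N'$ can be realized by finite samples. With $H=C+N$ and $H'=C+N'$, the training and validation errors are

$$E=\operatorname{tr}(C-2WC+WHW^T),\qquad E^V=\operatorname{tr}(C-2WC+WH'W^T)\tag{2.1}$$

We assume that $H$ is invertible, with extreme eigenvalues $\mu_{\min},\mu_{\max}$ and condition number $\kappa=\mu_{\max}/\mu_{\min}$. The learning rule is $W^{k+1}=W^k-\eta(W^kH-C)$, with $W^0=0$ and $0<\eta<1/\mu_{\max}$. Thus

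$$W^k=CH^{-1}G_k,\qquad G_k=I-M^k,\qquad M=I-\eta H\tag{2.2}$$

This defines $E(k)$ and $E^V(k)$ for all real $k\ge0$. Rescaling the covariances and $\eta$ in opposite directions leaves $W^k$ unchanged, so we take $E(0)=E^V(0)=\operatorname{tr}C=1$. Inequalities between symmetric matrices or operators are meant in the sense of quadratic forms.

Suppose first that $C=\operatorname{diag}(\lambda_i)$ and $N=\operatorname{diag}(\nu_i)$ in a common basis. Then $W^k$ is diagonal, and its entries $\alpha_i$ increase from 0 to $\lambda_i/(\lambda_i+\nu_i)$. Moreover, $E^V=\sum_i[\lambda_i(1-\alpha_i)^2+N'_{ii}\alpha_i^2]$. If $N'\le N$, no $\alpha_i$ ever passes the minimum of its own term, and $E^V$ decreases. This is the result of Baldi and Chauvin.

**2.2 Correlated Noise Components.** Now let $N$ be arbitrary, with $0\le N'\le N$. Let $e_i$ be orthonormal eigenvectors of $C$ for its nonzero eigenvalues $\lambda_i$, and put

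$$b^{(i)}=\sqrt{\lambda_i}\,H^{-1/2}e_i,\qquad S=H^{-1/2}H'H^{-1/2}$$

For a vector $b$, define

$$g_b(k)=1-2b^TG_kb+b^TG_kSG_kb,\qquad \rho_b(k)=1-b^TG_kb\tag{2.3}$$

Taking the traces in equation 2.1 in an eigenbasis of $C$, and using $2G_{k/2}-G_{k/2}^2=G_k$, gives

$$E^V(k)=\sum_i\lambda_i\,g_{b^{(i)}}(k),\qquad r(k):=E(k/2)=\sum_i\lambda_i\,\rho_{b^{(i)}}(k)\tag{2.4}$$

The function $r(k)=1-\operatorname{tr}(W^kC)$ is strictly decreasing and will serve as a clock. Since $\lambda_ie_ie_i^T\le C\le H'\le H$, each $b=b^{(i)}$ satisfies

$$bb^T\le S\le I\tag{2.5}$$

## 3 Validation Analysis

We first describe the candidate curves. In the real space $L^2[0,1]$, let $\chi_r$ be the indicator of $[0,r]$ and let $P$ be the orthogonal projection onto the functions of mean zero. A *profile* is a function

$$f(r)=r^2+\langle Q\chi_r,\chi_r\rangle\quad(0\le r\le1),\qquad\text{where }0\le Q\le P\tag{3.1}$$

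If $Q$ is a projection, $f(r)$ is the variance of the best estimate of a Brownian motion at time $r$, given its endpoint and some other linear measurements of its path.

The *total rise* over $K$ cycles is

$$R(K)=\sum_{k=0}^{K-1}\max\{0,\,E^V(k+1)-E^V(k)\},\qquad R=R(\infty)$$

A *dip of depth $d$* is a triple of times $k^-<k<k^+$ with $E^V(k^\pm)\ge E^V(k)+d$. Dips are *separate* if their intervals $(k^-,k^+)$ are disjoint, so that each contains its own local minimum.

Given a list $d_1\ge\dots\ge d_m>0$, put $\omega_l=2^{2^l}$ for $l\ge0$ and

$$B_l=\{j\le m:\ \omega_l\le2j<\omega_{l+1}\},\qquad D_l=\sum_{j\in B_l}d_j,\qquad \Lambda=\Big(\sum_{l\ge0}4^{-l}D_l^2\Big)^{1/2}\tag{3.2}$$

**Main result.** *Consider networks with $W^0=0$, $0<\eta<1/\mu_{\max}$, $\operatorname{tr}C=1$, and $0\le N'\le N$.*

1. *For every network there is a profile $f$ with $E^V(k)=f(r(k))$ for all $k$. Conversely, for every profile $f$ and $\delta>0$, some network with $N'=0$ has $r(\infty)\le\delta$ and $|E^V(k)-f(r(k))|\le\delta$ for all $k$.*

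2. *If $E^V(k)=\varepsilon$, then $E^V\le\frac14(\varepsilon^{1/4}+\varepsilon^{1/2})^2$ at all later times. For every $0<\varepsilon<1$, some network with $n=2$ and $N'=0$ reaches a validation error of at most $\varepsilon$ and then converges to one of at least $\frac14\sqrt\varepsilon$.*

3. *Every network of size $n$ satisfies*
$$R\le\frac{\log n}{2\pi}+\frac1\pi\tag{3.3}$$
*For every $n\ge3$, some network of size $n$ with $N'=0$ satisfies*
$$R\ge\frac{\log n}{2\pi}-2\tag{3.4}$$
*Over networks of size at most $n$ and condition number at most $\kappa$, the supremum of $R(K)$ is $(\frac1{2\pi}+o(1))\log L$ as $L=\min(n,\log\kappa,\log K)\to\infty$.*

4. *If a network has separate dips of depths $d_1\ge\dots\ge d_m$, in any temporal order, then $\Lambda\le4$. Conversely, there is a universal $c>0$ such that every list with $\Lambda\le c$ occurs, in some temporal order, as the depths of separate dips of a network with $N'=0$ and $n\le3m+1$.*

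All the examples exhibit their behavior at integer times. The passage between networks and profiles is provided by the following two statements.

**a.** *Let $M$ be symmetric with eigenvalues in $(0,1)$, and let $b\ne0$ and $S$ satisfy equation 2.5. Then $g_b=f\circ\rho_b$ for a profile $f$ with $\operatorname{rank}Q\le\operatorname{rank}(S-bb^T)$.*

**b.** *Let $f$ be a profile, let $1>r_2>\dots>r_n\ge0$, and let $\tau<1-r_2$ be the reciprocal of a positive integer. There is a network of size $n$, with $N'=0$ and $\kappa\le\tau^{-2n}$, such that at the times $k_j=\tau^{-2j-1}$*

$$|E^V(k_j)-f(r_j)|\le7\sqrt\tau,\qquad |r(k_j)-r_j|\le7\sqrt\tau\qquad(2\le j\le n)\tag{3.5}$$

A small example shows the mechanism. Before normalization, take

$$C=\begin{pmatrix}8&2\tau\\2\tau&5\tau^2\end{pmatrix},\qquad N=\begin{pmatrix}1&-2\tau\\-2\tau&4\tau^2\end{pmatrix},\qquad N'=0$$

For small $\tau$, only the first output matters. Its weights move quickly to about $(8/9,0)$, where the normalized validation error is about $1/81$. They then drift to $(8/9,\,2/(9\tau))$, where it is about two and a half times as large. The network has learned to cancel the noise of the first input by means of the second. On clean patterns there is no noise to cancel, and the correction only adds unwanted signal.

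Some overfitting is possible for almost every pair $C,N$ when $n\ge2$. Suppose that $N$ is invertible, that $\mu_{\min}$ is simple, and that its unit eigenvector $e$ is not an eigenvector of $C$. For $N'=N-zz^T$ we have $E^V(k)=E(k)-|W^kz|^2$. With $a=1-\eta\mu_{\min}$, this gives

$$E^V(k)-E^V(\infty)=\frac{2a^k}{\mu_{\min}}\,(z^Te)(z^TH^{-1}C^2e)+o(a^k)$$

The vectors $e$ and $H^{-1}C^2e$ are independent, since otherwise $e$ would be an eigenvector of $C^2$ and hence of $C$. A suitable, arbitrarily short $z$ therefore makes the coefficient negative, and early stopping then beats convergence.

The logarithm persists when only the level of the noise changes. Let $N'=\theta N$ for any $\theta\ge0$, and let $E^V_0$ and $R_0$ refer to $\theta=0$. Then $E^V=\theta E+(1-\theta)E^V_0$. Since $E$ decreases by at most 1, and the total fall of $E_0^V$ lies between $R_0$ and $R_0+1$, the total rise is within $\theta$ of $|1-\theta|R_0$. Its worst-case value is thus

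$$\frac{|1-\theta|}{2\pi}\log n+O(1+\theta)$$

This is unbounded in $n$ for every fixed $\theta\ne1$.

Statement 4 contains more than a bound on the sum of the depths. The largest common depth of $m\ge2$ separate dips is of order $(\log m)/m$. One might then expect depths $a/j$, $j\le m$, to be possible for a fixed small $a$, since their sum is also logarithmic. They are not: the best $a$ is of order $(\log\log m)^{-1/2}$ for large $m$. More generally, for $\gamma\ge0$, the depths

$$d_j=\frac{a}{j\,[\log\log(j+15)]^{\gamma}}$$

give $D_l$ of order $a2^l(l+1)^{-\gamma}$ on complete blocks. They can be realized for every $m$ with a single $a>0$ if and only if $\gamma>1/2$.

The logarithmic upper bound is not tied to autoassociation. Take arbitrary targets, arbitrary initial weights, $0<\eta<1/\mu_{\max}$, and any validation set whose input covariance satisfies $H'\le\beta H$ with $\beta>0$. Without any normalization, and with $\Delta=E(0)-E(\infty)$,

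$$R\le\beta\Delta\Big(\frac{\log n}{2\pi}+5\Big)+2\sqrt{\beta\,\Delta\,E^V(\infty)}\tag{3.6}$$

## 4 Conclusion

With correlated noise, cleaner validation data no longer justify training to convergence. Even with two inputs, the final error can exceed the best error by an arbitrarily large factor. Monotonicity is replaced by a square root law for one rise, a logarithmic law for all rises together, and the condition on $\Lambda$ for their individual sizes.

These are worst-case laws. The total rise grows only like $\log\log\kappa$, so for realistic condition numbers the upper bounds are the relevant half. Three questions are left open: the best constants in statement 4, the temporal orders in which a given list of depths can occur, and the size of these effects when the correlations come only from random sampling.

## Appendix: Mathematical Proofs

Write $q(r)=\langle Q\chi_r,\chi_r\rangle$. Since $0\le Q\le P$, the operator $Q$ annihilates the constants and $q(0)=q(1)=0$. With $\hat Q=I-P+Q$ we have $0\le\hat Q\le I$ and $f(r)=\|\hat Q^{1/2}\chi_r\|^2$. Hence

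$$r^2\le f(r)\le r,\qquad |f(r)-f(s)|\le2\sqrt{|r-s|}\tag{A.1}$$

**Proof of a.** The argument is a concrete form of Naimark's dilation of an increasing family of operators. The derivative $\dot G_t=-M^t\log M$ is positive definite, with integral $I$ over $[0,\infty)$. So $\rho=\rho_b$ decreases strictly from 1 to $\rho_\infty=1-|b|^2\ge0$. For $\varphi\in L^2[0,1]$, put

$$J\varphi=\int_0^\infty\varphi(\rho(t))\,\dot G_tb\,dt$$

By the Cauchy–Schwarz inequality, for every vector $y$,

$$|y^TJ\varphi|^2\le\int_0^\infty\varphi(\rho(t))^2\,b^T\dot G_tb\,dt\int_0^\infty y^T\dot G_ty\,dt\le\|\varphi\|^2|y|^2$$

Also $b^TJ\varphi=\int_{\rho_\infty}^1\varphi$. Let $\varphi^\circ$ be $\varphi$ minus its mean over $[0,\rho_\infty]$, with $\varphi^\circ=\varphi$ if $\rho_\infty=0$. Then $b^TJ\varphi^\circ=\int_0^1\varphi^\circ$. Define $Q$ by

$$\langle Q\varphi,\varphi\rangle=(J\varphi^\circ)^T(S-bb^T)J\varphi^\circ$$

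Its rank is at most that of $S-bb^T$. By equation 2.5,

$$0\le\langle Q\varphi,\varphi\rangle\le\|\varphi^\circ\|^2-\Big(\int_0^1\varphi^\circ\Big)^2=\|P\varphi\|^2$$

For $\varphi=1-\chi_{\rho(k)}$ we have $\varphi^\circ=\varphi$ and $J\varphi=G_kb$. Therefore

$$q(\rho(k))=(G_kb)^T(S-bb^T)G_kb=g_b(k)-\rho(k)^2\tag{A.2}$$

which proves a.

**Proof of b.** We use widely separated learning times, as do Heckel and Yilmaz (2021) and Gupta *et al.* (2021). Suppose first that $Q\chi_{r_1}=0$ for some $r_1\in(r_2,1)$. Set $r_0=1$ and, for $1\le i,j\le n$,

$$b_i=\sqrt{r_{i-1}-r_i},\qquad \phi_i=\frac{\chi_{r_{i-1}}-\chi_{r_i}}{b_i},\qquad S_{ij}=\langle\hat Q\phi_i,\phi_j\rangle=b_ib_j+\langle Q\phi_i,\phi_j\rangle$$

The $\phi_i$ are orthonormal, so equation 2.5 holds. Since $Q\phi_1=0$, the first column of $S$ is $b_1b$. Before normalization, choose

$$H=\operatorname{diag}(\tau^{2i}),\quad C=H^{1/2}SH^{1/2},\quad N=H-C,\quad N'=0,\quad\eta=1$$

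Writing $G=G_k$, we have $W^k=H^{1/2}SGH^{-1/2}$. After normalization,

$$E^V(k)=\frac{\sum_i\tau^{2i}[(I-SG)S(I-GS)]_{ii}}{\sum_i\tau^{2i}S_{ii}},\qquad r(k)=\frac{\sum_i\tau^{2i}[S-SGS]_{ii}}{\sum_i\tau^{2i}S_{ii}}$$

The bracketed matrices equal $S^{1/2}(I-S^{1/2}GS^{1/2})^pS^{1/2}$ with $p=2$ and $p=1$, so they lie between 0 and $S$. Their first diagonal entries are $b_1^2g_b(k)$ and $b_1^2\rho_b(k)$, while $S_{11}=b_1^2$. It follows that $E^V$ and $r$ are within $2\tau^2/b_1^2$ of $g_b$ and $\rho_b$, respectively.

Let $\Pi_j$ project onto the first $j$ coordinates. For $i\le j$ we have $(1-\tau^{2i})^{k_j}\le e^{-1/\tau}\le\tau$. For $i>j$ we have $1-(1-\tau^{2i})^{k_j}\le k_j\tau^{2i}\le\tau$. Thus $\|G_{k_j}-\Pi_j\|\le\tau$. Replacing $G_k$ by $\Pi_j$ in equation 2.3 gives exactly $f(r_j)$ and $r_j$, because $\sum_{i\le j}b_i\phi_i=1-\chi_{r_j}$. Hence, for $1\le j\le n$,

$$|E^V(k_j)-f(r_j)|,\ \ |r(k_j)-r_j|\ \le\ 4\tau+\frac{2\tau^2}{1-r_1}\tag{A.3}$$

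For $j=n$, the same bound holds at all later times.

For a general profile, put $r_1=1-\tau$ and replace $Q$ by $\Pi Q\Pi$, where $\Pi$ projects onto the orthogonal complement of $1$ and $\chi_{r_1}$. We have

$$0\le\langle P\chi_r,P\chi_{r_1}\rangle=\min(r,r_1)-rr_1\le\|P\chi_{r_1}\|^2\le\tau$$

So $\|P\chi_r-\Pi\chi_r\|\le\sqrt\tau$. Both vectors have norm at most $1/2$, and the profile therefore changes by at most $\sqrt\tau$. Equation A.3 now gives equation 3.5.

**Proof of statement 1.** Stack the vectors $\sqrt{\lambda_i}\,b^{(i)}$ into one vector $b$, and replace $M$ and $S$ by block diagonal matrices made of copies of themselves. By equation 2.4, $g_b=E^V$ and $\rho_b=r$. Equation 2.5 still holds, because

$$\Big(\sum_i\sqrt{\lambda_i}\,y_i^Tb^{(i)}\Big)^2\le\sum_i(y_i^Tb^{(i)})^2\le\sum_iy_i^TSy_i$$

Statement a gives the required profile.

Conversely, apply b with $r_j=(n-j)/(n-1)$. Then $r(\infty)\le7\sqrt\tau$. By the first part, the resulting network has a profile $\tilde f$ of its own. Equations 3.5 and A.1 show that $\sup|\tilde f-f|$ is arbitrarily small when $n$ is large and $\tau$ is small.

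**Proof of statement 2.** For $s\le r$, we have $\|\chi_s-\frac12\chi_r\|=\frac12\sqrt r$. The triangle inequality and $r^2\le f(r)$ give

$$\sqrt{f(s)}\le\tfrac12\sqrt{f(r)}+\tfrac12\sqrt r\le\tfrac12\big[f(r)^{1/2}+f(r)^{1/4}\big]$$

With statement 1, this is the upper bound.

For the example, choose $0<r_1<\sqrt\varepsilon$ with $r_1+r_1^2>\sqrt\varepsilon$, and let $r_2=r_1/2$. Let $Q$ project onto the unit vector $(2\chi_{r_2}-\chi_{r_1})/\sqrt{r_1}$, which is orthogonal to $1$ and $\chi_{r_1}$. Then $f(r_1)=r_1^2$ and $f(r_2)=(r_1+r_1^2)/4$. Apply equation A.3 with $n=2$ and $\tau$ small.

**Proof of statement 3.** *The upper bound in $n$.* Let $A$ be a finite union of nonoverlapping intervals $[a_j,c_j]\subset[0,1]$. Then $\sum_j[q(c_j)-q(a_j)]=\operatorname{tr}(QX)$, where $X$ is the finite rank operator with kernel

$$1_A(\max(x,y))=\tfrac12[1_A(x)+1_A(y)]+\tfrac12\operatorname{sgn}(x-y)[1_A(x)-1_A(y)]$$

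The first term contributes nothing, since $Q$ annihilates the constants. Let $\Sigma$ have kernel $\operatorname{sgn}(x-y)$, and let $U$ be multiplication by $2\cdot1_A-1$. We obtain

$$\sum_j[q(c_j)-q(a_j)]=\operatorname{tr}(QY),\qquad Y=\tfrac14(U\Sigma-\Sigma U)\tag{A.4}$$

The functions $e^{i\pi(2j-1)x}$, $j\in\mathbb Z$, form an orthonormal basis of eigenfunctions of $\Sigma$, with eigenvalues $2/[i\pi(2j-1)]$. The $2n$ largest singular values of $\Sigma$ therefore sum to $4\sigma_n/\pi$, where

$$\tfrac12\log(2n+1)\le\sigma_n:=\sum_{j=1}^n\frac1{2j-1}\le1+\tfrac12\log n$$

The sum of the $2n$ largest singular values is a unitarily invariant norm on compact operators (Fan 1951). For $Y$ it is thus at most $2\sigma_n/\pi$. Now $Y$ is self-adjoint and $UYU=-Y$, so its spectrum is symmetric about 0. Its $n$ largest eigenvalues sum to at most $\sigma_n/\pi$. Consequently, if $\operatorname{rank}Q\le n$,

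$$\Big|\sum_j[q(c_j)-q(a_j)]\Big|\le\frac{\sigma_n}\pi\le\frac{\log n}{2\pi}+\frac1\pi\tag{A.5}$$

By a, each $g_{b^{(i)}}$ has the form $\rho^2+q(\rho)$, with $\rho$ decreasing and $\operatorname{rank}Q\le n$. Its total rise is bounded by equation A.5. Averaging with the weights $\lambda_i$ proves equation 3.3.

*The lower bound.* Let $m=\lfloor(n-1)/2\rfloor$. Divide $[0,1]$ into $2m$ equal cells, numbered from the left, and let $A$ be the union of the even cells. The operator $Y$ acts within the span of the cell indicators. In the normalized basis, with even cells first,

$$Y=\frac1{4m}\begin{pmatrix}0&V\\V^T&0\end{pmatrix},\qquad V_{ij}=\begin{cases}1&i\ge j\\-1&i<j\end{cases}$$

Here $V=I+Z+\dots+Z^{m-1}=2(I-Z)^{-1}$, where $Z$ is the cyclic shift with the sign of its corner entry reversed. The matrix $Z$ is orthogonal, and its eigenvalues are the $m$th roots of $-1$. So the positive eigenvalues of $Y$ are

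$$y_j=\frac1{4m\sin x_j}\le\frac14,\qquad x_j=\frac{\pi(2j-1)}{2m},\qquad1\le j\le m$$

On $(0,\pi)$,

$$\frac1{\sin x}\ge\max\Big(\frac1x,\frac1{\pi-x}\Big)\ge\frac1x+\frac1{\pi-x}-\frac2\pi$$

Therefore $\sum_jy_j\ge\sigma_m/\pi-1/(2\pi)$.

Let $Q$ project onto the functions of mean zero in the positive eigenspace of $Y$. This removes at most one dimension, so $\operatorname{tr}(QY)\ge\sum_jy_j-1/4$. Since $q(0)=q(1)$, equation A.4 says that $q$ gains $\operatorname{tr}(QY)$ in total as $r$ decreases through the odd cells. The term $r^2$ loses at most 1.

Apply b with $\tau=n^{-8}$ to the $2m$ endpoints of the odd cells, adding one arbitrary point if $n$ is even. For every $K\ge n^{24n}$,

$$R(K)\ge\frac{\log(n-1)}{2\pi}-\frac1{2\pi}-\frac54-\frac7{n^3}\ge\frac{\log n}{2\pi}-2$$

This proves equation 3.4, with $\kappa\le n^{24n}$. Using the size $\lfloor L/(24\log L)\rfloor$ gives the lower bound in terms of $L$.

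*The upper bounds in $K$ and $\kappa$.* It suffices to treat one function $g_b$. Put $v_t=G_tb$ and $B=(S-bb^T)^{1/2}$. Choose integer times $t_j=2^jt_0$, $0\le j\le s$, and let $\Pi$ project onto the span of the vectors $Bv_{t_j}$. Then

$$g_b(t)=\big[\rho_b(t)^2+|\Pi Bv_t|^2\big]+|z_t|^2,\qquad z_t=(I-\Pi)Bv_t$$

The bracket is the function in equation 2.3 with $S$ replaced by $bb^T+B\Pi B$. By a and equation A.5, its total rise is at most $[\log(s+1)+2]/(2\pi)$.

The path $z_t$ vanishes at 0 and at every $t_j$, and it moves no faster than $v_t$. Along a path of length $\ell$ starting at the origin, the squared norm has variation at most $\ell^2$. If $\ell_j$ is the length of $z$ on $[t_j,2t_j]$, the Cauchy–Schwarz inequality gives

$$\sum_j\ell_j^2\le\log2\int_0^\infty t|\dot v_t|^2dt=\frac{\log2}4|b|^2$$

For the bound in $K$, take $t_0=1$ and $s=\lfloor\log_2K\rfloor$. The intervals cover $[1,K]$, and $z_0=z_1=0$.

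For the bound in $\kappa$, take $t_0=\lceil1/(\eta\mu_{\max})\rceil$ and $s=\lceil\log_2\kappa\rceil$. The polygon $v_0,v_1,\dots,v_{t_0}$ has length at most $t_0\eta\mu_{\max}\le2$. With $\gamma=-\log(1-\eta\mu_{\min})$ we have $t_s\ge1/\gamma$. So $|\dot v_t|\le\gamma e^{-\gamma t}$ for $t\ge t_s$, and the remaining path has length at most 1.

In both cases, the rise is at most $\log(s+1)/(2\pi)$ plus a universal constant. This completes statement 3.

**Proof of statement 4.** *Necessity.* By statement 1, the rising halves of the dips correspond to nonoverlapping intervals $[a_j,c_j]\subset[0,1]$. If $u_j$ is the indicator of the $j$th interval, then

$$d_j\le f(a_j)-f(c_j)\le q(a_j)-q(c_j)\le-2\langle Q\chi_{a_j},u_j\rangle\tag{A.6}$$

We use the binary decomposition of Rademacher and Menshov. The doubly exponential blocks are like those in Tandori's criterion for unconditional convergence of orthogonal series (for both, see Kashin and Saakyan 1989).

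Fix $l$, and let $A_l$ be the union of the intervals with index in $B_l$. Renumber these intervals $1,2,\dots$ from left to right, and put $a_0=0$. There are fewer than $2^t$ of them, where $t=2^{l+1}$. With $j_s=2^s\lfloor j/2^s\rfloor$,

$$\chi_{a_j}=\sum_{s=0}^{t-1}\big(\chi_{a_{j_s}}-\chi_{a_{j_{s+1}}}\big)$$

Fix $s$ and group the indices $j$ by the value of $j_s$. The term above is the same for all members of a group. It vanishes unless $j_s$ is an odd multiple of $2^s$, in which case it is the indicator of $(a_{j_s-2^s},a_{j_s}]$. These intervals are disjoint for different groups. The sums of the $u_j$ over different groups also have disjoint supports. By $\|Q\|\le1$ and the Cauchy–Schwarz inequality over the groups, level $s$ contributes at most $\sqrt{|A_l|}$ in absolute value to $\sum_j\langle Q\chi_{a_j},u_j\rangle$.

Equation A.6 now gives $D_l\le2^{l+2}\sqrt{|A_l|}$. Since $\sum_l|A_l|\le1$, we conclude that $\Lambda\le4$.

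*Sufficiency.* Let $\xi\le1$ be a small universal constant, fixed below, and assume $\Lambda\le c=\xi^2/18$. Only nonempty blocks are considered. We cut one narrow notch for each dip into the profile $(r+r^2)/2$, and then show that the result is still a profile.

*Step 1: widths.* Put $\Delta_l=6D_l+\omega_l\max_{j\in B_l}d_j$. The second term is $2D_0$ when $l=0$. For $l\ge1$ it is at most $4D_{l-1}$, because $B_{l-1}$ has at least $\omega_l/4$ elements and the list is nonincreasing. Hence $(\sum_l4^{-l}\Delta_l^2)^{1/2}\le9\Lambda$. For $j\in B_l$, define $h_j=d_j\Delta_l/(\xi^24^l)$. Then

$$\frac{h_j}{d_j}\le\frac{9\Lambda}{\xi^2}\le\frac12,\qquad\sum_j2h_j\le\frac{18\Lambda^2}{\xi^2}\le\frac16,\qquad\omega_lh_j\le\frac{81\Lambda^2}{\xi^2}\le1\tag{A.7}$$

*Step 2: positions.* For $j\in B_l$, let $x_j=D_l^{-1}\sum_{i\in B_l,\,i<j}d_i$. Sort all $m$ indices by increasing $x_j$, breaking ties arbitrarily. Let $I_j$ be the interval of length $2h_j$ with left endpoint

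$$\frac13+\frac{x_j}6+\sum_{i\text{ before }j}2h_i$$

These intervals lie in $[1/3,2/3]$ and do not overlap. The distance between $I_i$ and $I_j$ is at least $|x_i-x_j|/6$. It follows that the indices $j\in B_l$ for which $I_j$ meets a given interval $\Omega$ of length $1/\omega_l$ have total depth at most $\Delta_l/\omega_l$.

Let $F_l$ vanish outside the $I_j$, $j\in B_l$. On each of these intervals, let it go linearly from 0 at the ends to $-2d_j$ at the center. Then $\int_{I_j}(F_l')^2=8\xi^24^ld_j/\Delta_l$. With equation A.7, this yields

$$\int_\Omega(F_l')^2\le\frac{8\xi^24^l}{\omega_l}\quad\text{if }|\Omega|=\frac1{\omega_l},\qquad\omega_l|F_l|\le|F_l'|\ \text{ almost everywhere}\tag{A.8}$$

*Step 3: the operator.* Let $\Gamma_l$ be the set of integers in $[\omega_{l-1},\omega_l)$, with the convention $\omega_{-1}=1$, and put

$$w_l(r)=\sum_{\nu\in\Gamma_l}\frac{\sin^2\pi\nu r}{\nu}$$

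On $[1/3,2/3]$ we have $w_0\ge3/4$ and

$$\sin^2\pi\nu r+\sin^2\pi(\nu+1)r=1-\cos(\pi r)\cos(\pi(2\nu+1)r)\ge\tfrac12$$

So each range $2^s\le\nu<2^{s+1}$, $s\ge1$, contributes at least $1/8$. It follows that $w_l\ge2^l/16$ on $[1/3,2/3]$. Also $|w_l'|\le\pi\omega_l$.

Put $\Phi_l=F_l/w_l$, extended by zero outside $[1/3,2/3]$. Below, $c_1,c_2,\dots$ denote universal constants that do not depend on $\xi$. The quotient rule and equation A.8 give

$$|\Phi_l'|+\omega_l|\Phi_l|\le c_12^{-l}|F_l'|\quad\text{almost everywhere}\tag{A.9}$$

For $\varphi\in L^2[0,1]$, define

$$p_l(x)=\sum_{\nu\in\Gamma_l}\Big(\int_0^1\varphi(y)\cos\pi\nu y\,dy\Big)\sin\pi\nu x,\qquad T\varphi=\pi\sum_l(\Phi_lp_l)'$$

The operator $T$ annihilates the constants and its values have mean zero, so $T=PTP$. For $\varphi=\chi_r$ we have $p_l(r)=w_l(r)/\pi$. Therefore

$$\langle T\chi_r,\chi_r\rangle=\pi\sum_l\Phi_l(r)p_l(r)=\sum_lF_l(r)\tag{A.10}$$

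*Step 4: its norm.* As in Gallagher's (1967) proof of the large sieve, we use the elementary bound

$$\sup_\Omega p^2\le2\omega\int_\Omega\big[p^2+\omega^{-2}(p')^2\big]\qquad\text{when }|\Omega|=1/\omega$$

Divide $[0,1]$ into $\omega_l$ equal intervals $\Omega$, and apply this bound to $p_l$ and $p_l'$. Equations A.8 and A.9 give

$$\begin{aligned}\|(\Phi_lp_l)'\|^2&\le c_2\,\frac{\xi^2}{\omega_l}\sum_\Omega\sup_\Omega\big[p_l^2+\omega_l^{-2}(p_l')^2\big]\\&\le c_3\xi^2\big(\|p_l\|^2+\omega_l^{-2}\|p_l'\|^2+\omega_l^{-4}\|p_l''\|^2\big)\le c_4\xi^2\|p_l\|^2\end{aligned}$$

The last inequality holds because $p_l$ is a sine polynomial of degree below $\omega_l$. The supports of the $\Phi_l$ do not overlap. The sets $\Gamma_l$ are disjoint, so $\sum_l\|p_l\|^2\le\|\varphi\|^2$ by Bessel's inequality. Thus $\|T\|^2\le c_4\xi^2$, and we fix $\xi$ so that $\|T\|\le1/2$.

*Step 5: the network.* The operator $Q=\frac12(P+T+T^*)$ satisfies $0\le Q\le P$. By equation A.10, its profile is

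$$f(r)=\frac{r+r^2}2+\sum_lF_l(r)$$

At the center of $I_j$, this lies below its values at both ends by at least $2d_j-\frac32h_j\ge\frac54d_j$. Apply b, with $\tau$ small enough, to the at most $3m$ centers and endpoints. The resulting network has the required dips.

**Proof of equation 3.6.** In this setting $W^k-W^\infty=(W^0-W^\infty)M^k$. Write row $i$ of $(W^0-W^\infty)H^{1/2}$ as $s_ib^T$, with $s_i\ge0$ and $|b|=1$. Then $\sum_is_i^2=\Delta$. With $u=M^kb$, the validation error of output $i$ is

$$E_i^V(k)=E_i^V(\infty)+2s_iy^Tu+s_i^2u^TSu$$

Here $0\le S\le\beta I$, and $|y|^2\le\beta E_i^V(\infty)$ by the Cauchy–Schwarz inequality on the validation sample.

Expanding in eigenvectors of $M$ shows that $z^Tu$ has supremum and variation at most $|z|$, for any vector $z$. Summed over the outputs, the linear terms thus contribute at most $2\sqrt{\beta\Delta E^V(\infty)}$. With $\Pi=I-bb^T$,

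$$u^TSu=(G_kb)^T\Pi S\Pi\,G_kb+(b^Tu)\,\big(b^TS(I+\Pi)u\big)$$

The last product has variation at most $4\beta$. The first term is $\beta$ times the expression in equation A.2 for the matrix $bb^T+\Pi S\Pi/\beta$, which satisfies equation 2.5. By equation A.5, its total rise is at most $\beta(\log n+2)/(2\pi)$. Summing over the outputs gives equation 3.6.
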